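# ONE SAMPLE SUFFICES FOR ONLINE ASYMMETRIC TSP AND DIAL-A-RIDE WITH TIME WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study vehicle routing when $n$ requests arrive online, each drawn from its own unknown distribution, and must be inserted irrevocably into a schedule. One sample per distribution is known to give a constant competitive ratio when distances are symmetric, rides are not shared, and there are no time constraints. We remove all three assumptions. Our main result is a deterministic polynomial-time reduction that turns *any* offline $\alpha$-approximation into a single-sample online algorithm with competitive ratio $O(\alpha\log^3 n)$. It applies to directed networks with multiple depots, capacities, time windows and ride-time limits. For asymmetric TSP and Stacker Crane, we obtain the ratio $O(\log^2 n)$ in polynomial time. The sample makes an exponential difference: without it, every algorithm for asymmetric TSP has ratio $\Omega(\sqrt n)$. We also prove that no constant ratio is possible even with known distributions, and we extend the reduction to corrupted samples.

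## 1 INTRODUCTION

Worst-case analysis gives an online algorithm no information about the future, although most systems keep records of past demand. Learning-augmented algorithms ask how much such records can help (Mitzenmacher & Vassilvitskii, 2022). Vehicle routing is a natural test case. A dispatcher must confirm each booking before seeing the next, but knows what was booked on a previous day.

Anonymous (2027) recently formalized this situation. Request $i$ is drawn from an unknown distribution $\mathcal P_i$, and the algorithm sees one sample from each $\mathcal P_i$ in advance. For the Stacker Crane problem in a symmetric metric, that paper obtains a competitive ratio of 3.5. Its algorithm builds a backbone tour on the samples and serves each request by a round trip from a nearby point.

This method requires that turning back be cheap. In a directed network, the way back may cost as much as the entire tour, and with time windows it may not exist. Round trips also give up all savings from shared rides. The obstacle goes beyond one algorithm. For asymmetric TSP, every visiting order fixed in advance can lose a factor $\Omega(n^{1/4}/\log n)$ against the hindsight optimum, even when the distributions are known (Christalla et al., 2025). To our knowledge, no subpolynomial competitive ratio has been published for this problem.

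We show that one sample nevertheless suffices. Our algorithm keeps polylogarithmically many copies of the backbone and serves a request by *replacing* a stretch of one copy. It first offers long stretches, and halves a stretch after using it $\Theta(\log n)$ times. A subdivision into $f$ stretches can be described with $O(f\log n)$ bits. Consequently, if it accommodates the samples, it accommodates all but $O(f\log n)$ real requests. These failures are outnumbered by the requests served while the subdivision was being created.

### 1.1 Our Contributions

- **A reduction from online to offline routing.** Any offline $\alpha$-approximation for pickup and delivery yields an $O(\alpha\log^3 n)$-competitive single-sample algorithm (Theorem 1). Directed distances, capacities and time constraints may all be present. The algorithm calls the offline solver once and otherwise runs in deterministic polynomial time. It works for every arrival order and need not know which sample belongs to which request.
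- **Asymmetric TSP and Stacker Crane.** For these problems, we give a polynomial-time $O(\log^2 n)$-competitive algorithm that uses a single vehicle (Theorem 2).
- **Robustness.** If an adversary who sees the whole input replaces an unknown number $k$ of samples, we obtain the ratio $O(\alpha(k+1)\log^3 n)$. A prize-collecting solver improves this to $O(\alpha(\log^3 n+k))$ (Theorem 3).
- **Lower bounds.** For asymmetric TSP, every randomized algorithm has ratio $\Omega(\sqrt n)$ without samples and $\Omega(\sqrt k)$ with $k$ corruptions (Theorem 4). With known distributions, the ratio is still $\Omega(\sqrt{\log n/\log\log n})$ (Theorem 5).

One sample therefore lowers the optimal ratio for asymmetric TSP from $n^{\Theta(1)}$ to $(\log n)^{\Theta(1)}$, and further samples cannot take it out of that range.

**Outline.** Section 3 presents the reduction, and Section 4 sharpens it for unshared rides. Section 5 treats corrupted samples. Section 6 gives the lower bounds. All proofs appear in the appendices.

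### 1.2 Related Work

**Online and Stochastic Vehicle Routing.** Greedy insertion is $O(\log n)$-competitive for symmetric TSP (Rosenkrantz et al., 1977). Sampled backbones give constant factors for symmetric a priori TSP (Shmoys & Talwar, 2008; Garg et al., 2008). We take the single-sample insertion model from Anonymous (2027), who also proves an $O(\log k)$ ratio under $k$ corruptions in symmetric metrics.

For directed metrics with known activation probabilities, Christalla et al. (2025) find a fixed tour within $O(\sqrt n)$ of the hindsight optimum. Their polylogarithmic guarantee takes quasi-polynomial time and compares only with the best fixed tour. Planning around sampled customers is also an established heuristic (Bent & Van Hentenryck, 2004).

**Online Algorithms with Samples.** Samples have been used for prophet inequalities (Azar et al., 2014), covering (Gupta et al., 2024), and network design (Argue et al., 2022; Hebbar et al., 2026). Our generalization step combines symmetrization (Vapnik & Chervonenkis, 1971) with sample compression (Littlestone & Warmuth, 1986). Rubinstein (2016) uses a related union bound over an algorithm's commitments for downward-closed selection; see also Rubinstein & Singla (2026). That method repeatedly optimizes subject to past decisions, whereas ours needs only one approximate solution.

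Section 4 borrows two ideas. Faw et al. (2026) simulate a random-order algorithm on the samples and treat each request as if it replaced its sample. Molinaro (2017) analyzes greedy load balancing in random order.

**Online Chain Partitioning.** The instance in Theorem 4 is a randomized form of Szemerédi's construction for online chain partitioning (see Bosek et al., 2012). It needs a different analysis here because insertions can split existing chains.

## 2 PRELIMINARIES

Logarithms are base 2, and $n\ge2$.

**Network and requests.** Let $\mathcal V$ be a finite set with nonnegative integer travel times $d$. We assume $d(v,v)=0$ and the triangle inequality, but not symmetry. The input also specifies a set of depots, an integer charge $\phi\ge0$ per route, and a horizon $H\le\infty$.

A request has a source $s$, a destination $t$ and a demand $q\in(0,1]$. It may also have a closed time window at each end and an upper bound on its ride time. Pick-up and drop-off times $(\theta,\theta')$ are *admissible* if they meet these constraints.

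**Routes and plans.** A *waypoint* is a pair $(v,\tau)$ of a location and a time. A sequence of waypoints is *timely* if $\tau_j-\tau_{j-1}\ge d(v_{j-1},v_j)$ on every leg. Its *length* is $\sum_jd(v_{j-1},v_j)$.

A *route* is a timely sequence within $[0,H]$ that starts and ends at the same depot. Its inner waypoints, called *stops*, are the pick-ups and drop-offs of the requests it serves. Each pick-up precedes its drop-off, their times are admissible, and the demand on board never exceeds 1. A route costs $\phi$ plus its length.

A *plan* $\Pi$ is a collection of any number of nonempty routes, and $c(\Pi)$ is their total cost. Let $\mathrm{OPT}(X)$ be the least cost of a plan serving $X$. We assume that $\mathrm{solo}(x)=\mathrm{OPT}(\{x\})$ is finite, and call an optimal route for $x$ alone a *dedicated route*. By the triangle inequality:

> $(*)$ Deleting waypoints from a timely sequence leaves it timely and does not increase its length.

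Hence $\mathrm{OPT}$ is monotone. It is also subadditive, since plans can be combined.

**Online problem.** Requests $R=(R_1,\dots,R_n)$ arrive one at a time, before the plan is driven. Each must be inserted immediately into an existing or new route. Earlier stops keep their routes and their relative order.

*Asymmetric Stacker Crane* is the case of one depot, $\phi=0$, unit demands and no time constraints. *Asymmetric TSP* additionally has $s=t$ for every request. In both cases, one vehicle can drive all routes in order of creation at no extra cost. The problem is then to maintain a single tour by insertions.

**Single-sample model.** The requests $R_i\sim\mathcal P_i$ and samples $R_i'\sim\mathcal P_i$ are mutually independent. The algorithm receives $R'=(R'_1,\dots,R'_n)$ in advance. It is $\rho$-competitive if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathbb E[\mathrm{OPT}(R)]$. An *$\alpha$-solver* maps any set $X$ of at most $n$ requests to a plan of cost at most $\alpha\,\mathrm{OPT}(X)$.

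For the analysis, we draw two *items* from each $\mathcal P_i$ and let a fair coin decide which is the sample. Let $Z$ be the indexed collection of all $2n$ items. Then

$$\mathrm{OPT}(R)\le \mathrm{OPT}(Z),\qquad \mathbb E[\mathrm{OPT}(Z)]\le2\,\mathbb E[\mathrm{OPT}(R)].\tag{1}$$

**Robust setting.** An adversary sees $R$ and $R'$ and replaces at most $k$ samples by arbitrary requests. The algorithm does not know $k$.

## 3 ROUTING WITH RELIABLE SAMPLES

Our algorithm starts from a *backbone* $\Pi$, which may be any plan for at most $n$ requests. With reliable samples, it is the solver's plan for $R'$. We use the parameters

$$h=2\lceil\log n\rceil+3,\qquad \lambda=\lceil(c_0+2)\log n\rceil,\qquad \beta=8(8h+\lambda),$$

where $c_0$ is the absolute constant of Lemma 3.

### 3.1 Algorithm via Slot Splitting

Consider a backbone route with waypoints $w_0,\dots,w_r$. For $a\le b$, the *segment* $[a,b]$ is the sequence $w_a,\dots,w_b$. Two segments *overlap* if they share a leg.

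**Definition 1** (Fitting)**.** *A list of waypoints can be placed in $[a,b]$ if the sequence consisting of $w_a$, the list and $w_b$ is timely and no longer than $[a,b]$.*

*A request fits a segment if, for some admissible $(\theta,\theta')$, the list $(s,\theta),(t,\theta')$ can be placed in it.*

*A request fits a pair $([a,b],[a',b'])$ of segments of one route, with $b\le a'$, if for some admissible $(\theta,\theta')$, the waypoint $(s,\theta)$ can be placed in the first and $(t,\theta')$ in the second.*

**Definition 2** (Slot Tree)**.** *For each route, split $[0,r]$ recursively, dividing $[a,b]$ at $\lfloor(a+b)/2\rfloor$, until single legs remain. The segments in this tree are called slots. A slot $[a,b]$ owns the stops with indices in $\{a+1,\dots,b\}$.*

*Join the trees of all routes by a balanced binary tree, whose internal nodes are called bundles. The budget of a bundle is the total cost of the routes below it. A request $x$ fits a bundle if $\mathrm{solo}(x)$ is at most its budget.*

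The slot tree has fewer than $6n$ nodes and at most $h$ levels. It is empty if $\Pi$ is empty.

The *home* of a backbone request is the lowest slot that owns both its stops. The *size* of a request of demand $q$ is the smallest integer power of two that is at least $\max(q,1/n)$. A request is *light* if its size is at most $1/(2h)$.

**Lemma 1.** *The following statements hold.*

1. *Fitting is preserved when a segment, or either member of a pair, is enlarged, provided the pair stays in order. A request that fits a pair also fits every segment containing both members.*
2. *A request that fits a node of the slot tree fits its parent.*
3. *A backbone request fits every segment containing both its stops, and every pair whose members contain its pick-up and drop-off, respectively.*
4. *The backbone requests with a given home have total size at most 4.*

A *track* is a copy of $\Pi$ in which we place real stops into non-overlapping slots. Its actual routes are obtained by deleting all backbone stops and discarding empty routes.

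The algorithm has $\lceil\log n\rceil$ *tiers*, each with its own tracks and its own counter for every node. A node is *closed* once its counter reaches $\beta$. The *frontier* consists of the nodes that are not closed but whose proper ancestors are all closed. In each tier, every light backbone request provides four *seats* of its own size at its home.

A tier offers a request $x$ two kinds of *options*:

- A *private option* is a frontier node that $x$ fits.
- A *shared option* is a pair $(I,I')$ of frontier slots that $x$ fits, together with an unsold seat of the same size as $x$ at their lowest common ancestor.

**Algorithm 1** Slot Splitting

*Phase 1: Offline Precomputation*

1. Build the slot tree of $\Pi$. In every tier, set the counters to zero and create the seats.

*Phase 2: Online Insertion of a request $x$*

2. Take any option in the first tier that offers one. If no tier does, $x$ *overflows*: give it a dedicated route and skip the remaining steps.
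3. For a private option at a bundle, give $x$ a dedicated route.
4. For a private option at a slot $J$, place $x$ in $J$ on the private track indexed by the depth and current counter of $J$.
5. For a shared option $(I,I')$ with lowest common ancestor $J$, find the first shared track on which no used slot overlaps $I$ or $I'$, and the seats sold at $J$ have total size at most $1/(2h)$. Place the two stops there and sell the seat on that track.
6. Increment the counter of the node used by a private option, or of both slots used by a shared option.

Testing a fit means solving a linear system of constant size, so the algorithm runs in polynomial time. The times assigned to a request never change. They can therefore be announced when it is booked.

### 3.2 Analysis of Algorithm 1

We first bound the cost of the requests that do not overflow.

**Lemma 2** (Cost of the Tiers)**.** *Algorithm 1 always maintains a feasible plan. Excluding overflow, its cost is at most $\Lambda\,c(\Pi)$, where*
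$$\Lambda=\lceil\log n\rceil(4\beta h+32h+1)=O(\log^3 n).$$

To bound the overflow, we describe what a tier can accept in terms of the items alone. Fix $Z$, and let $W$ be the set of its at most $4n$ sources and destinations.

**Definition 3** (Excluded Sets)**.** *A state consists of a backbone, a set of closed nodes that contains every ancestor of its members, and a set of available seat sizes at each closed slot.*

*The core of a slot is the smallest segment containing all stops that the slot owns and that are located in $W$. If there are no such stops, the core is empty and nothing can be placed in it.*

*For a state and a threshold $\mu\le\infty$, the excluded set consists of the items $x$ with $\mathrm{solo}(x)\le\mu$ that have no option when every frontier slot is replaced by its core. Let $\mathcal E_f$ be the family of all excluded sets, over all thresholds and all states with $f$ closed nodes.*

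The family $\mathcal E_f$ ranges over all backbones, so it does not depend on the coins. Even so, it is small.

**Lemma 3** (Compression)**.** *There is an absolute constant $c_0$ such that $|\mathcal E_f|\le n^{c_0(f+1)}$ for all $Z$ and $f$.*

A union bound then shows that a state which excludes few samples also excludes few requests.

**Lemma 4** (Generalization)**.** *Conditioned on any $Z$, the following event $\mathcal G$ has probability at least $1-1/n$: for every $f$ and every $E\in\mathcal E_f$,*
$$|E\cap R|\le2|E\cap R'|+2\lambda(f+1).$$

On this event, each tier accepts about half of the requests that reach it, or more. We state the consequence in the generality needed for Section 5.

**Lemma 5** (Overflow)**.** *Assume $\mathcal G$. Suppose the backbone serves all but $\kappa$ of the samples with $\mathrm{solo}\le\mu$. Run Algorithm 1 on any subset of the online requests with $\mathrm{solo}\le\mu$, in any order. Then at most $2(\kappa+\lambda)+1$ requests overflow.*

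Lemmas 2 and 5 together give our main result.

**Theorem 1.** *Consider pickup and delivery in a directed network with multiple depots, capacities, time windows and ride-time limits. Given one sample from each distribution and one call to an $\alpha$-solver, Algorithm 1 is $O(\alpha\log^3 n)$-competitive. This holds even if the arrival order is chosen with knowledge of $R$ and $R'$.*

## 4 A SHARPER BOUND FOR ASYMMETRIC TSP AND STACKER CRANE

When all demands equal 1, private options suffice, and choosing among them is a load-balancing problem. We can then dispense with the tiers by rehearsing the choices on the samples.

In this section, the algorithm knows the index of each arriving request. We assume $3\mid n$, since up to two requests can be given dedicated routes. Put
$$L=4(\lambda+1),\qquad\beta'=\lceil4L+4\log(6n^2)\rceil.$$

**Algorithm 2** Rehearsed Slot Assignment

*Phase 1: Offline Precomputation*

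1. Permute $[n]$ uniformly at random and cut the permutation into thirds $G_0,G_1,G_2$, indexed modulo 3.
2. For each $g$, let $\Pi_g$ be the solver's plan for the samples of $G_{g+1}$. Add to its slot tree a node $\top$ that every request fits. Give every node load zero.
3. Go through $i\in G_g$ in permutation order. Let $\psi_i(x)$ be the currently least-loaded node that $x$ fits, with ties broken in a fixed way. Record this rule, and then add 1 to the load of $\psi_i(R'_i)$.

*Phase 2: Online Insertion of $R_i$, where $i\in G_g$*

4. Send $R_i$ to $J=\psi_i(R_i)$. If $J=\top$, or $J$ has already received $\beta'$ online requests, then $R_i$ overflows and gets a dedicated route.
5. Otherwise, serve $R_i$ at $J$ as in Steps 3–4 of Algorithm 1, using tracks of $\Pi_g$. The counter of $J$ is the number of online requests it received earlier.

The compression lemma implies Hall's condition for assigning samples to nodes.

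**Lemma 6** (Balanced Assignment)**.** *Fix $Z$, the coins and $g$. With probability at least $1-1/n$ over $G_{g+1}$, the samples outside $G_{g+1}$ can be assigned to nodes they fit, with at most $L$ samples per node.*

The rehearsal finds a comparably balanced assignment, and the online requests inherit its loads.

**Lemma 7** (Online Loads)**.** *Conditioned on any $Z$, with probability at least $1-9/n$, no node receives more than $\beta'$ online requests.*

**Theorem 2.** *For unit demands, Algorithm 2 is $O(\alpha\log^2n)$-competitive. In particular, asymmetric TSP and asymmetric Stacker Crane have polynomial-time $O(\log^2 n)$-competitive algorithms that use one vehicle and one sample per distribution.*

## 5 ROBUSTNESS TO CORRUPTED SAMPLES

Lemma 5 already permits missing samples and foreign requests in the backbone. The remaining danger is that corrupted samples make the backbone expensive. Like Anonymous (2027), we control this with geometrically increasing budgets.

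### 5.1 Robust Algorithm via Cost Thresholds

Consider the thresholds $\mu=1,2,4,\dots$, up to the first that is at least $\phi+3\max d$. For each $\mu$, we compute a plan $\Pi_\mu$ for the received samples with $\mathrm{solo}\le\mu$, possibly omitting $o_\mu$ of them. Its *price* is
$$P(\mu)=\Lambda\,c(\Pi_\mu)+\mu\,o_\mu .$$
With an ordinary $\alpha$-solver, we omit nothing. A *prize-collecting $\alpha$-solver* chooses the omitted samples as well, and minimizes $P(\mu)$ within a factor $\alpha$.

**Algorithm 3** Robust Slot Splitting, on arrival of $x$

1. If $\mathrm{solo}(x)=0$, give $x$ a dedicated route and stop.
2. Let $\mu(x)$ be the smallest threshold that is at least $\mathrm{solo}(x)$. Let the budget $T$ be $P(\mu(x))$ rounded up to a power of two, leaving zero unchanged.
3. Let $\mu_T$ be the largest threshold with $P(\mu_T)\le T$. Pass $x$ to a copy of Algorithm 1 that is reserved for budget $T$ and has backbone $\Pi_{\mu_T}$.

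### 5.2 Analysis of the Robust Algorithm

Both the budgets and the overflow costs form geometric series.

**Lemma 8** (Total Cost)**.** *Let $P^*$ be the largest price $P(\mu(x))$ encountered, or zero if there is none. Excluding overflow, Algorithm 3 always costs at most $4P^*$. On the event $\mathcal G$, its total cost is at most*
$$8P^*+4(2k+2\lambda+1)\,\mathrm{OPT}(R).$$

**Theorem 3.** *With $k$ adaptively corrupted samples, Algorithm 3 is $O(\alpha(k+1)\log^3n)$-competitive given an $\alpha$-solver. It is $O(\alpha(\log^3n+k))$-competitive given a prize-collecting $\alpha$-solver.*

## 6 LOWER BOUNDS

Both lower bounds hold for asymmetric TSP and for randomized algorithms with unlimited computation. The first shows that samples are necessary. It also shows that the logarithmic dependence on $k$ achieved in symmetric metrics cannot carry over.

**Theorem 4.** *Without samples, every online algorithm for asymmetric TSP has competitive ratio $\Omega(\sqrt n)$, even if the network is known. With $k\le n$ corrupted samples, every algorithm has ratio $\Omega(\sqrt k)$.*

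The second shows that a polylogarithmic loss is unavoidable however many samples are provided.

**Theorem 5.** *Even if all distributions are known, every online algorithm for asymmetric TSP has competitive ratio $\Omega(\sqrt{\log n/\log\log n})$.*

We have not determined the optimal power of $\log n$. For asymmetric TSP, our results place it between $1/2$ and $2$.

## A PROOFS FOR ALGORITHM 1

*Proof of Lemma 1.* (1) Within the larger segment, replace each smaller segment by the sequence that witnesses the fit. The result is timely and no longer than before. Now use $(*)$ to delete all backbone waypoints except the two ends. The request's times are unchanged, so they remain admissible.

(2) If the parent is a slot, apply (1). A request that fits a whole route $[0,r]$ can be served alone for at most the cost of that route, so it fits the bundle above. Finally, a bundle's budget is at most that of its parent.

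(3) Use the request's times in $\Pi$ and apply $(*)$.

(4) Suppose the home is split at index $j$. Every request with this home has its pick-up at an index at most $j$ and its drop-off at an index at least $j+1$. All of them are on board between $w_j$ and $w_{j+1}$, so their demands sum to at most 1. There are at most $n$ of them, and each has size at most $2q+2/n$. □

*Proof of Lemma 2.* Fix a tier. The used slots on any track do not overlap. On a private track they are distinct nodes of equal depth, and on a shared track Step 5 enforces this.

Replace each used slot by the sequence that witnesses the fit, and then delete the backbone stops. By $(*)$, the resulting routes are timely and cost at most $c(\Pi)$ in total. They keep their depots and their start and end times. Every pick-up precedes its drop-off, and the times are admissible. Stops are ordered by their slots, so an insertion never reorders earlier stops.

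Next we check capacity. A private track carries one request at a time on each route. On a shared track, consider the leg that follows the stop in a used slot $I_0$. A request on board has its pick-up slot at or before $I_0$ and its drop-off slot after $I_0$. Its seat therefore belongs to an ancestor of $I_0$. All seats have size at most $1/(2h)$, so Step 5 keeps the seats of one node on one track at total size at most $1/h$. There are at most $h$ ancestors, so the load is at most 1.

It remains to count tracks. There are at most $\beta h$ private tracks. When a shared option $(I,I')$ is taken, no proper descendant of $I$ or $I'$ has yet been on the frontier. Thus every used slot that overlaps them is $I$, $I'$ or one of their ancestors. Each such slot has been used at most $\beta$ times, which rules out at most $2\beta h$ tracks. By Lemma 1(4), the seats at a node have total size at most 16, so the seat condition rules out at most $32h$ tracks. Hence there are at most $2\beta h+32h+1$ shared tracks.

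Finally, the budgets of the bundles at one depth sum to at most $c(\Pi)$. The dedicated routes of Step 3 therefore cost at most $\beta h\,c(\Pi)$. Summing these bounds over the tiers gives $\Lambda\,c(\Pi)$. □

*Proof of Lemma 3.* A state with $f$ closed nodes has at most $f+1\le6n$ frontier nodes. First fix the following discrete data.

- The ordered binary tree formed by the closed and frontier nodes, with each node marked as closed, a frontier bundle, a frontier slot with nonempty core, or a frontier slot with empty core. There are $2^{O(f+1)}$ choices.
- The available seat sizes at each closed node, where bundles have none. There are at most $\log n+1$ sizes, and thus at most $(2n)^f$ choices.
- The two end locations of each nonempty frontier core. These lie in $W$, so there are at most $(4n)^{2(f+1)}$ choices.
- The set of items with $\mathrm{solo}\le\mu$. There are at most $2n+1$ choices.

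Given these data, the excluded set is determined by which items fit which frontier bundles, cores and pairs of cores. These fits depend only on $D\le3(f+1)$ real parameters: the budget of each bundle, and the two end times and the length of each core.

For a fixed item, fitting a bundle is one linear inequality in these parameters. Fitting a core or a pair of cores means that some $(\theta,\theta')$ satisfies $O(1)$ linear inequalities in $\theta,\theta'$ and the parameters. Fourier–Motzkin elimination of $\theta$ and $\theta'$ leaves $O(1)$ linear inequalities in the parameters alone.

All fits are therefore determined by the signs of $N=O(n(f+1)^2)=O(n^3)$ affine functions on $\mathbb R^D$. By the bound on the number of faces of a hyperplane arrangement (Edelsbrunner, 1987), such functions have at most
$$\sum_{j\le D}2^j\binom Nj\le(2N+1)^D$$
sign patterns. The product of all these counts is $n^{O(f+1)}$. □

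The next lemma is used both here and in Appendix B.

**Lemma 9** (Swapping)**.** *Fix $Z$ and reveal some of the coins in a fixed order. Before coin $i$ is revealed, choose a subset $E_i$ of the two items of index $i$, possibly depending on earlier coins. Let $X$ count the indices with $R_i\in E_i$, and let $Y$ count those with $R'_i\in E_i$. Then $\Pr[X>2Y+2z]\le2^{-z}$ for every $z\ge0$.*

*Proof.* Consider the factor that index $i$ contributes to $2^{X/2-Y}$. Its conditional expectation is $1$ if $|E_i|=0$, is $(\sqrt2+\frac12)/2<1$ if $|E_i|=1$, and is $1/\sqrt2$ if $|E_i|=2$. Thus $\mathbb E[2^{X/2-Y}]\le1$, and Markov's inequality gives the claim. □

*Proof of Lemma 4.* Apply Lemma 9 to each $E\in\mathcal E_f$ with $z=\lambda(f+1)$. By Lemma 3, the total failure probability is at most

$$\sum_{f\ge0}n^{c_0(f+1)}2^{-\lambda(f+1)}\le\sum_{f\ge0}n^{-2(f+1)}\le\frac1n.\tag{2}$$

□

*Proof of Lemma 5.* Fix a tier. Suppose it accepts $m$ requests, rejects $m'$, and ends with $f$ closed nodes. Each acceptance increments at most two counters, so $f\le2m/\beta$. Let $E\in\mathcal E_f$ be the excluded set of its final state for threshold $\mu$.

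*Every rejected request lies in $E$.* By Lemma 1(1), an option that uses cores is also an option that uses slots. It therefore suffices to show that a request with an option in the final state had an option at every earlier time.

For a private option at $J$, the earlier frontier contained $J$ or an ancestor of $J$, and Lemma 1(2) applies. Now consider a shared option $(I,I')$ with lowest common ancestor $J$.

- If $J$ was not yet closed, the frontier contained $J$ or an ancestor of $J$. The request fits that node by Lemma 1(1)–(2).
- If $J$ was already closed, the frontier contained slots that contain $I$ and $I'$ and have lowest common ancestor $J$. The request fits this pair, and its seat was still unsold.

*Few samples lie in $E$.* At most $\kappa$ samples in $E$ are missing from the backbone. Let $x$ be a sample in the backbone, with home $J$. Both its stops are located in $W$.

If $J$ is not closed, the frontier contains $J$ or an ancestor of $J$. If that node is a bundle, $x$ fits it. If it is a slot, $x$ fits its core by Lemma 1(3). In either case $x\notin E$.

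Suppose instead that $J$ is closed. If neither of the leaves that own the stops of $x$ is closed, then these stops are owned by two frontier slots with lowest common ancestor $J$, and $x$ fits their cores. So $x\in E$ requires one of the following.

- One of the two leaves is closed. Each closed leaf accounts for at most one sample.
- The sample is not light. By Lemma 1(4), each closed internal slot accounts for at most $8h$ such samples.
- The sample is light, and all seats of its size at $J$ are sold. Its own four seats are then sold, so there are at most $m/4$ such samples in total.

Therefore $|E\cap R'|\le\kappa+8hf+m/4$.

*Conclusion.* On the event $\mathcal G$,
$$m'\le|E\cap R|\le2(\kappa+\lambda)+\frac m2+2(8h+\lambda)f\le2(\kappa+\lambda)+m,$$
where the last step uses $f\le2m/\beta$ and $\beta=8(8h+\lambda)$. If $n_j=m+m'$ requests reach tier $j$, it follows that $n_{j+1}=m'\le n_j/2+\kappa+\lambda$. After $\lceil\log n\rceil$ tiers, at most $1+2(\kappa+\lambda)$ requests remain. □

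*Proof of Theorem 1.* Apply Lemma 5 with $\mu=\infty$ and $\kappa=0$. Each overflowing request costs at most $\mathrm{OPT}(R)$. If $\mathcal G$ fails, the overflow costs at most $n\,\mathrm{OPT}(Z)$, and this has probability at most $1/n$ given $Z$. Lemma 2 and (1) now give
$$\mathbb E[\mathrm{ALG}]\le\alpha\Lambda\,\mathbb E[\mathrm{OPT}(R')]+(2\lambda+1)\,\mathbb E[\mathrm{OPT}(R)]+\mathbb E[\mathrm{OPT}(Z)]\le(\alpha\Lambda+2\lambda+3)\,\mathbb E[\mathrm{OPT}(R)].$$
The event $\mathcal G$ does not depend on the arrival order, and Lemmas 2 and 5 hold for every order. □

## B PROOFS FOR ALGORITHM 2

*Proof of Lemma 6.* Fix $E\in\mathcal E_f$. Let $u=|E\cap R'|$, and let $Y$ count the samples of $G_{g+1}$ in $E$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence
$$\mathbb E[2^{-Y}]\le(5/6)^u\le2^{-u/4}.$$
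By Markov's inequality and the union bound (2), with probability at least $1-1/n$, all $f$ and all $E\in\mathcal E_f$ satisfy

$$u\le4Y+4\lambda(f+1).\tag{3}$$

Assume (3), and let $X$ be a nonempty set of samples outside $G_{g+1}$. Let $C$ be the set of nodes other than $\top$ that some member of $X$ fits, and put $f=|C|$. By Lemma 1(2), $C$ contains all ancestors of its members. Consider the state with closed set $C$ and no seats. Let $E$ be its excluded set for $\mu=\infty$.

No member of $X$ fits a frontier node, so $X\subseteq E$. As in the proof of Lemma 5, a backbone sample lies in $E$ only if its home is closed. Requests with a common home are on board together, so with unit demands each slot is the home of at most one request. Thus $Y\le f$, and (3) gives $|X|\le L(f+1)$.

Counting $\top$, the set $X$ has exactly $f+1$ neighbors. Hall's theorem, applied with $L$ copies of every node, gives the assignment. □

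*Proof of Lemma 7.* Fix $g$. We first bound the rehearsal loads. Condition on the coins and on a choice of $G_{g+1}$ for which the assignment of Lemma 6 exists. Define
$$\Phi=\sum_J2^{\mathrm{load}(J)},$$
which is initially at most $6n$.

At each step, the next sample is uniform among at least $n/3$ unprocessed samples outside $G_{g+1}$. A sample that Lemma 6 assigns to $J$ increases $\Phi$ by at most $2^{\mathrm{load}(J)}$, because the rehearsal chooses a least-loaded node. Summed over the unprocessed samples, these increases are at most $L\Phi$. The final potential therefore satisfies
$$\mathbb E[\Phi]\le6n(1+3L/n)^{n/3}\le6ne^L.$$
By Markov's inequality, with probability at least $1-1/n$, every rehearsal load is at most $2L+\log(6n^2)$.

To compare online and rehearsal loads, condition instead on the permutation and on the coins of $G_{g+1}$. This fixes the tree. Reveal the coins of $G_g$ in permutation order, and note that $\psi_i$ depends only on earlier coins.

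For a node $J$, apply Lemma 9 with $E_i$ equal to the items of index $i$ that $\psi_i$ maps to $J$, and with $z=\log(6n^2)$. Take a union bound over the at most $6n$ nodes. With probability at least $1-1/n$, every online load is at most twice the rehearsal load plus $2\log(6n^2)$.

Outside these three failure events, every online load is at most $\beta'$. A union bound over the three values of $g$ completes the proof. □

*Proof of Theorem 2.* As in Lemma 2, the private tracks and bundles of group $g$ always cost at most $2\beta'h\,c(\Pi_g)\le2\alpha\beta'h\,\mathrm{OPT}(R')$. On the event of Lemma 7, only the requests sent to $\top$ overflow, and there are at most $3\beta'$ of them. Using (1) for the remaining event,
$$\mathbb E[\mathrm{ALG}]\le(6\alpha\beta'h+3\beta'+18)\,\mathbb E[\mathrm{OPT}(R)]=O(\alpha\log^2n)\,\mathbb E[\mathrm{OPT}(R)].$$

For asymmetric Stacker Crane, regard the depot $o$ as a request $(o,o)$. For distinct requests, put $d'(i,j)=d(t_i,s_j)+d(s_j,t_j)$. These distances satisfy the triangle inequality, and tours under $d'$ correspond to Stacker Crane tours of equal cost. Offline asymmetric TSP has a polynomial-time constant-factor approximation (Svensson et al., 2020), so we may take $\alpha=O(1)$. The routes are combined into one tour as described in Section 2. □

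## C PROOFS FOR THE ROBUST ALGORITHM

*Proof of Lemma 8.* The positive budgets in use are distinct powers of two, each at most $2P^*$, so they sum to at most $4P^*$. By Lemma 2, the copy with budget $T$ costs at most $\Lambda c(\Pi_{\mu_T})\le T$, excluding overflow. This proves the first claim.

Now assume $\mathcal G$, which is defined in terms of the true samples. A request $x$ passed to budget $T$ has $P(\mu(x))\le T$, and hence $\mathrm{solo}(x)\le\mu(x)\le\mu_T$. The backbone $\Pi_{\mu_T}$ misses at most $k+o_{\mu_T}$ true samples with $\mathrm{solo}\le\mu_T$. Lemma 5 applies however the corruptions were chosen, because it holds for all backbones simultaneously.

Let $s_T\le\mu_T$ be the largest solo cost passed to this copy. The copy costs at most
$$\Lambda c(\Pi_{\mu_T})+\big(2(k+o_{\mu_T}+\lambda)+1\big)s_T\le2T+(2k+2\lambda+1)s_T .$$

The budget is a function of $\mu(x)$, so different copies receive different values of $\mu(x)$. These values are powers of two smaller than $2\,\mathrm{OPT}(R)$. Thus $\sum_Ts_T\le4\,\mathrm{OPT}(R)$, and summing over the copies proves the second claim. □

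*Proof of Theorem 3.* The uncorrupted samples can be served at cost at most $\mathrm{OPT}(R')$. Each corrupted sample that passes threshold $\mu$ can be served alone at cost at most $\mu$, or omitted at price $\mu$. Since $\mu(x)\le2\,\mathrm{OPT}(R)$, an ordinary solver gives
$$P^*\le\alpha\Lambda\big(\mathrm{OPT}(R')+2k\,\mathrm{OPT}(R)\big),$$
and a prize-collecting solver gives
$$P^*\le\alpha\big(\Lambda\,\mathrm{OPT}(R')+2k\,\mathrm{OPT}(R)\big).$$
Substitute these bounds into Lemma 8 and take expectations. As in Theorem 1, overflow outside $\mathcal G$ contributes at most $2\,\mathbb E[\mathrm{OPT}(R)]$. □

## D PROOFS OF THE LOWER BOUNDS

Both constructions use a finite partial order whose least element is the depot. Set $d(u,v)=0$ if $u\preceq v$, and $d(u,v)=1$ otherwise. Transitivity gives the triangle inequality.

By Section 2, we may assume that the algorithm maintains one list. We delete requests at the depot from this list, which does not increase its cost. The cost of the list is then its number of *runs*, that is, maximal increasing blocks of consecutive points. Insertions never decrease this number. Let $B$ denote its final value. The offline optimum is the least number of chains that cover the requested points.

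*Proof of Theorem 4.* We may assume $n=r^2$, padding with requests at the depot otherwise. Choose independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$. The requests come in $r$ phases. For $i=(a-1)r+b$ with $a,b\in[r]$, request $i$ belongs to phase $a$ and is located at
$$p_i=\Big(b-ar,\ \sum_{j<i}\varepsilon_j2^{-j}\Big).$$
The network consists of the depot and all points that can arise in this way, ordered coordinatewise.

Call $p_i$ *low* if $\varepsilon_i=1$, and *high* otherwise. For $i<j$, the second coordinate of $p_j-p_i$ has sign $\varepsilon_i$. The only comparabilities between requested points with $i<j$ are therefore these:

- $p_i\prec p_j$, when they are in the same phase and $p_i$ is low;
- $p_j\prec p_i$, when they are in different phases and $p_i$ is high.

The low points of a phase form a chain, and so do the high points with a given value of $b$. Hence $\mathrm{OPT}\le2r$.

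During a phase, call a gap in the list *left-good* if its left neighbor is a low point of that phase. Call it *right-good* if its right neighbor is a high point of an earlier phase. We bound three kinds of insertions.

(a) *A low point enters a gap that is not left-good.* The only requested points below it are earlier low points of its phase. None of these can become its immediate predecessor later, so it begins a final run. There are at most $B$ such insertions.

(b) *A high point enters a gap that is not right-good.* The only requested points above it are high points of earlier phases, so it ends a final run. There are at most $B$ such insertions.

(c) *A high point enters a gap that is both left-good and right-good.* Each phase starts without such gaps. Inserting a high point into one reduces their number by one, and inserting a low point into one leaves their number unchanged. Any other insertion creates at most one such gap, and can do so only if it is of kind (a). So there are at most $B$ insertions of kind (c).

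The gap chosen for $p_i$ is independent of $\varepsilon_i$. For every gap, at least one value of $\varepsilon_i$ produces an insertion of kind (a), (b) or (c). Hence $n/2\le3\,\mathbb E[B]$. For some fixed choice of signs, the expected cost is thus at least $r^2/6$, and the ratio is at least $r/12$.

For the second statement, let the first $\lfloor\sqrt k\rfloor^2$ distributions be point masses on such an instance, and let the others be point masses at the depot. The adversary replaces the former samples by the depot. The samples then reveal nothing, and the same argument gives ratio $\Omega(\sqrt k)$. □

*Proof of Theorem 5.* For an integer $r\ge2$, put
$$G=r^2,\qquad p=1/r,\qquad \Delta=r^5,\qquad N=\Delta^G.$$
The points are the pairs $(\ell,z)$ with *layer* $\ell\in[G]$ and $z\in[\Delta]^G$. Set $(\ell,z)\preceq(\ell',z')$ if $\ell\le\ell'$ and $z,z'$ agree outside the coordinates $\ell+1,\dots,\ell'$. This is the reachability order of a butterfly network. Between two comparable points, there is exactly one point in each intermediate layer.

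There is one distribution for each point. It yields that point with probability $p$, and the depot otherwise. Thus $n=GN$ and $r=\Theta(\sqrt{\log n/\log\log n})$. Other values of $n$ follow by padding.

The layers arrive one after another in the order
$$r,\ r-1,\dots,1,\quad 2r,\ 2r-1,\dots,r+1,\quad\dots,\quad r^2,\dots,r^2-r+1.$$
Every monotone subsequence of this order has length at most $r$.

*The offline cost.* For $\ell\ge2$, fix all coordinates except coordinate $\ell$. This selects $\Delta$ points in layer $\ell-1$ and $\Delta$ points in layer $\ell$, and each of the former lies below each of the latter. Match as many requested points across the two layers as possible.

The number left unmatched in layer $\ell$ is $(X-X')^+$, where $X,X'$ are independent $\mathrm{Bin}(\Delta,p)$ variables. By symmetry and the variance bound, its expectation is at most $\frac12\sqrt{2\Delta p}\le G$.

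Together, these matchings partition the requested points into chains. A chain starts either in layer 1 or at a point with no match in the preceding layer. Therefore
$$\mathbb E[\mathrm{OPT}]\le pN+G\cdot\frac N\Delta\cdot G=\frac{2N}r .$$

*The online cost.* A run contains at most one point per layer. Call a point *enclosed* if its final run contains earlier arrivals on both sides of it. A point that is not enclosed has the largest or smallest layer so far among the points of its final run. Such points form two monotone subsequences of the arrival order, so each run has at most $2r$ of them.

Let $x$ be an enclosed point of layer $\ell$, and let $u,v$ be the nearest earlier arrivals on either side of it in its run. Just before layer $\ell$ arrived, $u$ and $v$ were consecutive in the list. Moreover, $u\prec x\prec v$, so $x$ is the unique point of layer $\ell$ between them.

At that moment, each run of the list contained at most one consecutive pair whose layers straddle $\ell$. Thus the past determines at most $B_\ell$ candidates for the enclosed points of layer $\ell$, where $B_\ell\le B$ is the number of runs at that moment. Each candidate is requested with probability $p$, independently of the past. The expected number of enclosed points over all layers is therefore at most $pG\,\mathbb E[B]=r\,\mathbb E[B]$.

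The expected number of requested points is $pGN=rN$. Hence $rN\le3r\,\mathbb E[B]$, and
$$\frac{\mathbb E[B]}{\mathbb E[\mathrm{OPT}]}\ge\frac{N/3}{2N/r}=\frac r6=\Omega\!\left(\sqrt{\frac{\log n}{\log\log n}}\right).$$

□
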